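\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\spd}{\mathcal{S}}
\newcommand{\epc}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Larger Batches Can Need Exponentially More Steps\\ on Symmetric Positive Definite Manifold}
\end{center}
\begin{center}
Claude\\
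Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The optimal number of steps for the Riemannian centroid problem is studied as a function of the batch size $b$. The optimum is over all algorithms that query a bounded region and receive one averaged mini-batch gradient per step. Let $D$ bound the root mean square distance of the data from the initial point, and let $\eps D$ be the target accuracy. In Euclidean space the answer is of order $\lceil 1/(b\eps^2)\rceil$, and for $b=1$ it is of order $1/\eps^2$ on every Hadamard manifold. For $2\times2$ symmetric positive definite matrices it is shown to be
\[
\min\Bigl\{\eps^{-2b},\ D+\frac{D}{b\eps}+\frac1{b\eps^2}\Bigr\},
\]
up to logarithmic factors and a constant rescaling of $\eps$. The lower bound holds for every matrix size, and Riemannian stochastic gradient descent attains the second term. For matrices of size three or more, averaging just two gradients makes the number of steps unbounded in $D$. For widely spread data, the optimal number of steps is therefore neither decreasing nor convex in $b$, and the critical batch size is one.

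\section{Introduction}

Symmetric positive definite (SPD) matrices with the affine-invariant metric form a Hadamard manifold. The basic optimization problem on it is to find the Riemannian centroid, or Karcher mean \cite{karcher}, of a distribution. This is also a standard test problem for Riemannian stochastic gradient descent (RSGD) \cite{bonnabel}.

Mini-batching divides the variance of a stochastic gradient by the batch size $b$. In Euclidean space this reduces the number of steps $K$ in proportion to $b$, up to a critical batch size \cite{dekel,shallue}. Sakai and Iiduka \cite{sakai} studied the same question for RSGD on a Hadamard manifold. From their convergence bounds they derived a number of steps that is convex and decreasing in $b$, and a batch size that minimizes the stochastic first-order oracle (SFO) complexity $Kb$. They tested both predictions on the centroid problem for SPD matrices. Oowada and Iiduka \cite{oowada} analyzed increasing batch sizes. These conclusions come from upper bounds, so they leave open how many steps are really \emph{needed} for a given $b$.

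Known lower bounds do not answer this question. Hamilton and Moitra \cite{hamilton} showed that negative curvature makes a squared distance function hard to minimize if noise is added to its gradient and queries are bounded. Criscitiello and Boumal \cite{cb22,cb23} obtained lower bounds for exact oracles, and tight bounds for Lipschitz geodesically convex functions were recently proved in \cite{crisc,wu}. These arguments use external noise or specially built objectives, and they cannot apply to the centroid problem with $b=1$. Indeed, Sturm \cite{sturm} proved that RSGD with $b=1$ and step size $1/(k+1)$ then has the Euclidean rate, whatever the curvature (see also \cite{brunel}).

We show that this rate is destroyed by averaging gradients. Let $K^\star(b)$ be the optimal number of steps for $d\times d$ matrices, defined in Section \ref{sec:prelim}, and put
\begin{equation}\label{eq:Kbar}
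\bar K(b):=D+\frac D{b\eps}+\frac1{b\eps^2}.
\end{equation}
Our main result, Theorem \ref{thm:lower}, is that every randomized algorithm needs $\min\{(c/\eps)^{2b},\bar K(b)\}$ steps, up to logarithmic factors. RSGD attains $\bar K(b)$ without any assumption on its iterates (Theorem \ref{thm:rsgd}). For $d=2$ the exponential term is attained too (Theorem \ref{thm:two}). For $d\ge3$ and any $b\geq2$, no bound independent of $D$ exists (Theorem \ref{thm:three}). Table \ref{tab:summary} compares the results.

\begin{table}[htbp]
\centering
\caption{Number of steps for the centroid problem. Constants, logarithmic factors in $\bar K(b)$ and in the upper bounds, and constant rescalings of $\eps$ are omitted.\label{tab:summary}}
\begin{tabular}{llll}
\toprule
Space & Batch size & Lower bound & Upper bound\\ \midrule
Euclidean & any & $\lceil1/(b\eps^2)\rceil$ & same\\
Hadamard & $b=1$ & $1/\eps^2$ & same \cite{sturm}\\
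SPD, $d=2$ & $b\ge2$ & $\min\{\eps^{-2b},\bar K(b)\}$ & same\\
SPD, $d\ge3$ & $b\ge2$ & $\min\{\eps^{-2b},\bar K(b)\}$ and $\log D$ & $\bar K(b)$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is as follows. A fraction $p\approx\eps^2$ of the data lies far away in a hidden direction and pulls the centroid toward it. To locate the centroid, one must find this direction up to an exponentially small angle, as in \cite{hamilton}. A single gradient from a far sample reveals it. In an average, however, the randomness of one nearby sample masks all but logarithmically many new digits of the direction, \emph{wherever the query is placed}. Only a batch made up entirely of far samples escapes this, and such a batch has probability $p^b$.

Large batches are known to lose power for other reasons, namely reuse of a fixed sample in high dimension \cite{amir} and rounding of gradients \cite{abbe}. Here the samples are fresh, the arithmetic is exact and the dimension is fixed. A related geometric fact is that horospherical convexity, which gives curvature-free rates, is not preserved by sums \cite{ck}. To our knowledge, no lower bound that grows with the batch size was known for the centroid problem.

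Section \ref{sec:prelim} defines the problem and collects basic lemmas. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:critical} discusses the critical batch size, and Section \ref{sec:conclusion} states what remains open.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the matrix size $d$. Matrix norms are Frobenius norms unless marked otherwise. Total variation distance is written $\TV$, and convolution is written $*$.

\subsection{Riemannian centroid problem and mini-batch oracle}

Let $M$ be a Hadamard manifold with sectional curvatures in $[-1,0]$. Fix $o\in M$, $D\ge1$, $\eps\in(0,1/3]$ and $R\ge48D$. For a distribution $P$ on $M$, the centroid $x_\star$ is the minimizer of
\[
f(x):=\tfrac12\,\epc_{Y\sim P}\bigl[\dist(x,Y)^2\bigr].
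\]
We assume the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $P$ is unknown and satisfies $\epc[\dist(o,Y)^2]\le D^2$.
\item In step $k$ the algorithm chooses $x_k$ with $\dist(o,x_k)\le R$, using earlier answers and internal randomness. It receives only
\[
\grad f_{B_k}(x_k):=-\frac1b\sum_{i=1}^b\Exp_{x_k}^{-1}(Y_{k,i}),
\]
where the $Y_{k,i}$ are fresh independent samples from $P$.
\end{enumerate}
After $K$ steps the algorithm outputs any point $\hat x$. Let $K^\star(b)$ be the least $K$ for which some algorithm satisfies
\[
\Pr[\dist(\hat x,x_\star)\le\eps D]\ge2/3\quad\text{for every $P$ satisfying (C1).}
\]
Put $\Lambda:=\log(2bR/\eps)$. Our lower bounds depend on $R$ only through $\Lambda$.

The model contains RSGD (Algorithm \ref{alg}) and its momentum and adaptive variants with arbitrary step sizes, as long as they stay in the ball.

\begin{algorithm}
\caption{Mini-batch RSGD \cite{bonnabel,sakai}.\label{alg}}
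\begin{algorithmic}[1]
\State $x_0:=o$.
\For{$k=0,\dots,K-1$}
\State $x_{k+1}:=\Exp_{x_k}(-\alpha_k\grad f_{B_k}(x_k))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Geometry of SPD manifold}

The manifold $\spd^d_{++}$ has metric $\ip{E}{E'}_x=\tr(x^{-1}Ex^{-1}E')$, and its curvatures lie in $[-1/2,0]$. We take $o=I$. With $S=x^{-1/2}$, the map $Y\mapsto SYS$ is an isometry and
\[
S\,\Exp_x^{-1}(Y)\,S=\log(SYS).
\]
So the oracle returns, in effect, a sum of $b$ independent copies of $\log(SYS)$.

Write $e^y:=\diag(e^{y_1},\dots,e^{y_d})$ for $y\in\real^d$. We use two standard formulas for the Riemannian volume \cite[Ch.~I]{helgason}. In the coordinates $Y=Ue^yU^\top$, where $U\in O(d)$ and $y_1>\dots>y_d$, it is a constant times
\begin{equation}\label{eq:vol}
\prod_{i<j}\sinh\frac{y_i-y_j}2\,dU\,dy ,
\end{equation}
with $dU$ the Haar measure. In the coordinates $Y=\exp A$ it is $\mathcal J(A)\,dA$. Here $\mathcal J(A)=\prod_{i<j}\sinh(t_{ij})/t_{ij}$, and $2t_{ij}$ is the difference of the $i$th and $j$th eigenvalues of $A$. In particular, $\log\mathcal J$ is $C$-Lipschitz.

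\subsection{Useful lemmas}

By the comparison theorems, $\Exp_x^{-1}$ is $1$-Lipschitz. Also, the Hessian of $\frac12\dist(\cdot,Y)^2$ at distance $r$ from $Y$ has eigenvalues between $1$ and $r\coth r\le\sqrt{1+r^2}$.

\begin{lemma}\label{lem:basic}
Let $\rho(x):=\dist(x,x_\star)$. Then $\rho(o)\le D$ and
\begin{gather*}
\rho^2\le2(f-f(x_\star))\le\norm{\grad f}^2,\qquad \ip{\grad f(x)}{-\Exp_x^{-1}(x_\star)}\ge\rho(x)^2,\\
\epc\norm{\grad f_B(x)}^2\le\norm{\grad f(x)}^2+D^2/b .
\end{gather*}
\end{lemma}
\begin{proof}
The first line follows from $1$-strong convexity of $f$, and it gives $\rho(o)^2\le2f(o)\le D^2$. The variance of $\Exp_x^{-1}(Y)$ is at most $\epc\norm{\Exp_x^{-1}(Y)-\Exp_x^{-1}(o)}^2\le D^2$.
\end{proof}

\begin{lemma}\label{lem:flat}
$K^\star(1)\le\lceil3/\eps^2\rceil$, and $K^\star(b)\ge1/(27b\eps^2)$ for every $b$.
\end{lemma}
\begin{proof}
For $b=1$ a query at $o$ reveals the sample, so Algorithm \ref{alg} with $\alpha_k=1/(k+1)$ can be simulated. It computes the inductive mean, which satisfies $\epc[\rho(x_K)^2]\le2f(x_\star)/K\le D^2/K$ \cite[proof of Theorem 4.7]{sturm}. Apply Markov's inequality.

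For the lower bound, compare $\delta_o$ with $(1-9\eps^2)\delta_o+9\eps^2\delta_Y$, where $\dist(o,Y)=D/(3\eps)$. Their centroids are $3\eps D$ apart. The laws of $Kb$ samples are within $9\eps^2Kb$ in total variation, and success on both requires this to be at least $1/3$.
\end{proof}

The next lemma is a form of the usual argument that each query uncovers only one level of a hidden parameter (see, e.g., \cite{woodworth}).

\begin{lemma}\label{lem:levels}
Let $z$ be uniform on $[0,1]^{d-1}$. Take nested partitions into cubes of sides $1=r_0>\dots>r_J$, and let $z^{(j)}$ be the center of the level-$j$ cube containing $z$. Suppose that, given $z$ and the past, the answer to a query $x$ in step $k$ has law $Q_k(x,z)$. Suppose that $Q_k$ depends on $z$ only in at most $J$ predetermined \emph{active} steps. Suppose finally that, in the $j$th active step and for every admissible $x$,
\[
\epc\bigl[\TV(Q_k(x,z),Q_k(x,z^{(j)}))\mid z^{(j-1)}\bigr]\le\beta .
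\]
Then a set of diameter at most $s$ output by the algorithm contains $z$ with probability at most $J\beta+s/r_J$.
\end{lemma}
\begin{proof}
In a second experiment, answer the $j$th active step from $Q_k(x,z^{(j)})$. There, the history before this step is independent of $z$ given $z^{(j-1)}$. Run both experiments with the same $z$ and the same internal randomness, and couple the answers maximally as long as they agree. They first differ at the $j$th active step with probability at most $\beta$. At the end of the second experiment, $z$ is uniform on a cube of side $r_J$, given $z^{(J)}$ and the history.
\end{proof}

We also use the following fact. If $\mu,\mu'$ are probability measures and some measure $\mu_1$ has mass at least $1-\beta$, then
\begin{equation}\label{eq:dom}
\mu_1\le\mu\ \text{ and }\ \mu_1\le(1+\beta)\mu'\quad\Longrightarrow\quad\TV(\mu,\mu')\le2\beta .
\end{equation}

\section{Upper Bounds on Number of Steps}\label{sec:upper}

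\subsection{RSGD on Hadamard manifold}

The following analysis uses only (C1). The first term of its Lyapunov function is taken from Durmus et al.\ \cite{durmus}.

\begin{theorem}\label{thm:rsgd}
Let $h:=\sqrt{1+\eps^2D^2}-1$, and run Algorithm \ref{alg} with
\[
\alpha_k=\alpha:=\min\Bigl\{\frac1{100D},\frac{bh}{40D^2}\Bigr\},\qquad K:=\Bigl\lceil\frac2\alpha\log\frac{40D}h\Bigr\rceil .
\]
With probability at least $4/5$, all iterates lie within $48D$ of $o$ and $\dist(x_K,x_\star)\le\eps D$. Hence $K^\star(b)\le C\bar K(b)\log(2/\eps)$, with $C$ absolute.
\end{theorem}
\begin{proof}
Put $\psi:=\sqrt{1+\rho^2}$, $F:=\sqrt{1+2f}$ and $\Phi:=(\psi-1)+(F-F(x_\star))\ge0$. We have
\[
\Hess F\preceq\frac{\Hess f}F\preceq\frac{\epc\sqrt{1+\dist(\cdot,Y)^2}}F\,\mathrm{Id}\preceq\mathrm{Id},
\]
and likewise $\Hess\psi\preceq\mathrm{Id}$. Taylor's formula and Lemma \ref{lem:basic} give
\[
\epc[\Phi(x_{k+1})\mid x_k]\le\Phi-\alpha\Bigl(\frac{\rho^2}\psi+\frac{\norm{\grad f}^2}F\Bigr)+\alpha^2\norm{\grad f}^2+\frac{\alpha^2D^2}b,
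\]
with the right side evaluated at $x_k$.

Let $\tau$ be the first $k$ with $\dist(o,x_k)>48D$. For $k<\tau$ we have $F(x_k)\le50D$, so $\alpha F(x_k)\le1/2$. Moreover, $\rho^2/\psi\ge\psi-1$ and $\norm{\grad f}^2/F\ge F-F(x_\star)$. Thus, for $k<\tau$,
\begin{equation}\label{eq:drift}
\epc[\Phi(x_{k+1})\mid x_k]\le(1-\alpha/2)\Phi(x_k)+\alpha^2D^2/b .
\end{equation}
Since $\Phi(o)\le2D$, it follows that
\[
\epc[\Phi(x_K)1_{\tau>K}]\le2De^{-\alpha K/2}+2\alpha D^2/b\le h/10 .
\]
If $\rho>\eps D$ then $\Phi>h$. So $\Pr[\tau>K,\ \rho(x_K)>\eps D]\le1/10$.

Next, $h\le D$ gives $K\alpha^2D^2/b\le(2\log(40D/h)+1)h/40\le D$. By \eqref{eq:drift}, $\epc[\Phi(x_{\tau\wedge K})]\le3D$. As $\Phi(x_\tau)\ge46D$, we get $\Pr[\tau\le K]\le3/46$. The bound on $K$ follows from $h\ge0.4\min\{\eps D,\eps^2D^2\}$.
\end{proof}

\subsection{Bound independent of $D$ for $2\times2$ matrices}

\begin{theorem}\label{thm:two}
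On $\spd^2_{++}$, $K^\star(b)\le(C/\eps)^{2b}\log(2/\eps)$ for all $b\ge2$ and $D\ge1$.
\end{theorem}
\begin{proof}
Put $\epsilon:=\eps/30$. If $\epsilon^2D<1$, then $\bar K(b)\le C\eps^{-3}$ and Theorem \ref{thm:rsgd} suffices. So assume $\epsilon^2D\ge1$.

The manifold is the product of a line and the hyperbolic plane of curvature $-1/2$, and the problem and the oracle split accordingly. First make $K_1:=\lceil3\epsilon^{-2b}\rceil$ queries at $o$. Averaging estimates the linear coordinate with mean square error at most $\epsilon^2D^2$. From now on we work in the plane. Let $\mathcal C$ consist of $o$ and of the points at distances $\epsilon^2D,2\epsilon^2D,\ldots\le D$ on the rays from $o$ in the directions $-\grad f_{B_k}(o)$.

\emph{A good candidate.} Let $\sigma$ be a unit-speed geodesic with $\sigma(0)=o$ and $\sigma(t_1)=x_\star$, where $0\le t_1\le D$. Let $\mathcal H_t$ be the closed half-plane beyond the perpendicular to $\sigma$ at $\sigma(t)$. Let $t_0$ be the largest $t\in[0,t_1]$ with $P(\mathcal H_t)\ge\epsilon^2$, or $0$ if there is none. For $t_0<t\le t_1$, the Cauchy--Schwarz inequality gives
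\[
-\frac d{dt}f(\sigma(t))\le\epc[\dist(\sigma(t),Y)1_{Y\in\mathcal H_t}]\le2\epsilon D .
\]
Hence $\frac12(t_1-t_0)^2\le f(\sigma(t_0))-f(x_\star)\le2\epsilon D(t_1-t_0)$, and so $f(\sigma(t_0))-f(x_\star)\le8\epsilon^2D^2$.

If $t_0=0$, then $\sigma(t_0)\in\mathcal C$. Otherwise, with probability at least $1-e^{-3}$, one of the batches lies entirely in $\mathcal H_{t_0}$. Each of its logarithms makes an angle less than $\theta_0$ with $\sigma'(0)$, where $\theta_0<\pi/2$ is the angle of parallelism: $\sin\theta_0=1/\cosh(t_0/\sqrt2)$. These vectors lie in a convex cone, so their average does too. At time $t_0$, the resulting ray is at a distance $s$ from $\sigma(t_0)$ satisfying
\[
\sinh(s/2\sqrt2)\le\sinh(t_0/\sqrt2)\sin\theta_0<1 .
\]
So $s<3$. Since $f$ is $2D$-Lipschitz within distance $D$ of $o$, some $u\in\mathcal C$ has $f(u)-f(x_\star)\le16\epsilon^2D^2$.

\emph{Selection.} We use exponential weights with Catoni's influence function \cite{catoni}. Put $H:=\log(2+K_1\epsilon^{-2})\geq\log|\mathcal C|$, $K_2:=\lceil H\epsilon^{-4}\rceil$ and $\lambda:=\sqrt{H/K_2}/(4D^2)$. Start from uniform weights on $\mathcal C$. In each of $K_2$ further steps, query the centroid $x_k$ of the current weights and receive $g_k$. Multiply the weight of each $u'\in\mathcal C$ by $1+\zeta_k(u')+\zeta_k(u')^2/2$, where $\zeta_k(u'):=-\lambda\ip{g_k}{\Exp_{x_k}^{-1}(u')}$, and normalize.

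The weighted mean of $\zeta_k$ is zero, and $\zeta_k^2\le4\lambda^2D^2\norm{g_k}^2$. Also, $\log(1+\zeta+\zeta^2/2)\ge\zeta-\zeta^2/2$ for all real $\zeta$. The final weight of $u$ is at most one, so
\[
\sum_k\zeta_k(u)\le H+4\lambda^2D^2\sum_k\norm{g_k}^2 .
\]
Conditionally on the past, $\epc\norm{g_k}^2\le4D^2$ and $\epc\,\zeta_k(u)\ge\lambda(f(x_k)-f(u))$. Hence a uniformly chosen $x_k$ has $\epc f(x_k)-f(u)\le8\epsilon^2D^2$, and therefore $\epc[\rho(x_k)^2]\le48\epsilon^2D^2$.

The total failure probability is at most $e^{-3}+49/900<1/3$. Finally, $K_2\le Cb\eps^{-4}\log(2/\eps)$, which gives the bound since $b\ge2$.
\end{proof}

\section{Lower Bounds on Number of Steps}\label{sec:lower}

In this section $M=\spd^d_{++}$ with $d\ge2$.

\subsection{Hard distributions}

Let $p\in(0,1]$, and put
\[
\ell:=\frac D{4\sqrt{dp}},\qquad L:=R+\ell,\qquad\gamma:=d^{-2},\qquad\eta:=e^{-\ell/2}.
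\]
We assume that $p\ell$ exceeds a large constant. Define $\bar y\in\real^d$ by $\bar y_i:=(d-1-i)\gamma\ell$ for $i<d$, and $\bar y_d:=-\ell$.

For $U=(u_1,\dots,u_d)\in O(d)$, let $G:=(u_1,\dots,u_{d-2})$. Let $\pi$ be the orthogonal projection onto the plane $G^\perp$ spanned by $u_{d-1}$ and $u_d$. (If $d=2$, then $G$ is empty and $\pi=I$.) For a unit vector $v$, put
\[
\varphi_v(U):=\frac{\ip{u_d}v}{\norm{\pi v}},\qquad\Omega_v:=\{(U,y):|\varphi_v(U)|\le\eta,\ y\in\bar y+[0,1]^d\}.
\]
Let $\nu_v$ be the normalized restriction of $dU\,dy$ to $\Omega_v$. Under $\nu_v$, the frame $G$ is Haar distributed. Given $G$, the vector $u_d$ is uniform on the arcs of half-width $\arcsin\eta$ around the two unit vectors of $G^\perp$ orthogonal to $\pi v$. The measure of $\Omega_v$ does not depend on $v$.

A \emph{far} sample is $Y=Ue^yU^\top$ with $(U,y)\sim\nu_v$, and we call its law $P_v$. A \emph{near} sample has the law $P_0$ whose density with respect to volume is proportional to $(1-\dist(I,Y))_+$. Our instances are
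\[
(1-p)P_0+pP_{v(z)},\qquad v(z):=\frac{(z,1)}{\norm{(z,1)}},\quad z\in[0,1]^{d-1}.
\]
They satisfy (C1), because their second moment is at most $1+pd(\ell+1)^2\le D^2$.

\begin{lemma}\label{lem:centroid}
Suppose that $p\ge2^{12}d^3\eps^2$. For every $\hat x$, the set of $z$ whose instance has its centroid within $\eps D$ of $\hat x$ has diameter at most $d\,e^{-p\ell/(16d)}$.
\end{lemma}
\begin{proof}
The instance is invariant under orthogonal conjugations that fix $v$. So its centroid is $x_\star(v)=e^s\exp(tvv^\top)$, and $s,t$ do not depend on $v$. Put $Z:=x_\star^{-1/2}Yx_\star^{-1/2}$, so that $\epc\log Z=0$. By Jensen's inequality, $v^\top(\log Z)v\ge-\log(v^\top Z^{-1}v)$. Thus
\[
0=\epc\Bigl[v^\top(\log Z)v-\frac{\tr\log Z}d\Bigr]\ge\epc\Bigl[-\log(v^\top Y^{-1}v)-\frac{\log\det Y}d\Bigr]-\Bigl(1-\frac1d\Bigr)t .
\]
A far sample has $v^\top Y^{-1}v\le1+\eta^2e^\ell=2$ and $\log\det Y\le d-\ell/2$. So the last integrand is at least $\ell/(2d)-2$ for far samples, and it is at least $-2$ for near samples. Hence $t\ge p\ell/(4d)\ge4\eps D$.

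The function $x\mapsto\log(v^\top x^{-1}v)$ is $1$-Lipschitz. If $\theta$ is the angle between $v=v(z)$ and $v'=v(z')$, this gives $\dist(x_\star(v),x_\star(v'))\ge t+2\log\sin\theta$. If this distance is at most $2\eps D$, then $\sin\theta\le e^{-t/4}$. Finally, $\norm{z-z'}\le d\sin\theta$.
\end{proof}

\subsection{Law of one stochastic gradient}\label{sec:one}

Fix a query $x$ with $\dist(I,x)\le R$. Work in an orthonormal eigenbasis $e_1,\dots,e_d$ of $S=x^{-1/2}$, so that $S=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d$. Let $\mu_0$ and $\mu_v$ be the laws of $\log(SYS)$ under $P_0$ and $P_v$.

The first lemma identifies the perturbations that a near sample can hide.

\begin{lemma}\label{lem:near}
For every symmetric $E$, the translate of $\mu_0$ by $E$ is within $C\norm{SES^{-1}}$ of $\mu_0$ in total variation.
\end{lemma}
\begin{proof}
The density of $\mu_0$ at $A$ is $C(1-\dist(I,Y))_+\mathcal J(A)$, where $Y=S^{-1}\exp(A)S^{-1}$. Move $A$ with velocity $E$. In an eigenbasis of $A$, the squared Riemannian speed of $Y$ is
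\[
\sum_{i,j}E_{ij}^2\Bigl(\frac{\sinh t_{ij}}{t_{ij}}\Bigr)^2\le\sum_{i,j}E_{ij}^2\cosh2t_{ij}=\norm{\exp(A/2)E\exp(-A/2)}^2 .
\]
We have $\exp(A/2)=OY^{1/2}S$ for some orthogonal $O$. So the speed is at most $\norm{Y^{1/2}SES^{-1}Y^{-1/2}}$, which is at most $e\norm{SES^{-1}}$ when $\dist(I,Y)\le1$. Also, $\log\mathcal J$ changes at rate at most $C\norm E\le C\norm{SES^{-1}}$.

Thus the derivative of the density in the direction $E$ is at most $C\norm{SES^{-1}}\mathcal J(A)$ in modulus, and it vanishes outside the unit ball around $I$. Its $L^1$ norm is therefore at most $C\norm{SES^{-1}}$. Integrate along the translation.
\end{proof}

For far samples we use an explicit substitute for $\log(SYS)$. Take the QR decomposition $SU=WT$, where $W=(w_1,\dots,w_d)$ is orthogonal and $T$ is upper triangular with positive diagonal. Write $T=\Delta N$, with $\Delta$ diagonal and $N$ unit upper triangular. Define
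\begin{equation}\label{eq:Abar}
\bar A(U,y):=W\diag(a)W^\top,\qquad a_i:=y_i+2\log T_{ii}.
\end{equation}
Let $\bar\mu_v$ be the law of $\bar A$ under $\nu_v$. Note that $w_1=Su_1/\norm{Su_1}$, $w_d=T_{dd}S^{-1}u_d$, and $s_d\le T_{ii}\le s_1$.

\medskip\noindent{\bf Setting.} Let $0<\delta\le1/2$. Let $z$ be uniform on a cube of side $r$ in $[0,1]^{d-1}$, and let $z'\in[0,1]^{d-1}$ be a function of $z$. Put $v:=v(z)$ and $v':=v(z')$. Assume
\begin{equation}\label{eq:setting}
\varrho:=\frac{\delta r}L\ge e^{-c_0\ell},\qquad\norm{z-z'}\le r'\le\frac{\delta^4r}L,
\end{equation}
where $c_0>0$ is sufficiently small in terms of $d$. Then $\norm{v-v'}\le r'$.

Given $G$, choose an orthonormal basis $\omega_1,\omega_2$ of $G^\perp$ such that $S^{-1}\omega_1\perp S^{-1}\omega_2$. Order it so that $\lambda_i:=\norm{S^{-1}\omega_i}$ satisfies $\lambda_1\le\lambda_2$. Let $\omega_0$ be a unit vector of $G^\perp$ orthogonal to $e_d$. Call $(G,v)$ \emph{good} if
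\begin{itemize}
\item every square submatrix of $G$ has determinant at least $\delta$ in modulus,
\item $\norm{\pi v}\ge\delta$, and
\item $|\ip v\omega|\ge\delta r$ for each $\omega\in\{\omega_0,\omega_1,e_1\}$.
\end{itemize}

\begin{lemma}\label{lem:good}
If $G$ is Haar distributed and independent of $z$, then $(G,v)$ is good with probability at least $1-C\delta^{1/d}$. Suppose that $(G,v)$ is good and $(U,y)\in\Omega_v\cup\Omega_{v'}$. Then every leading principal minor of $U$ is at least $\kappa:=\delta^2r/4$ in modulus, and
\begin{equation}\label{eq:regular}
|N_{ij}|\le\kappa^{-2},\qquad a_i-a_{i+1}\ge\gamma\ell/2,\qquad a_1-a_d\le CL .
\end{equation}
\end{lemma}
\begin{proof}
By Gram--Schmidt, the modulus of a minor of $G$ is a product of at most $d$ factors. Given the earlier columns, each factor is the length of the projection of a uniform unit vector onto a nonzero subspace. So each minor is below $\delta$ with probability at most $C\delta^{1/d}$. Likewise, $\norm{\pi v}<\delta$ has probability at most $C\delta$.

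For a fixed unit vector $\omega$, the affine function $z\mapsto\ip{(z,1)}\omega$ either has slope at least $c$ or has modulus at least $1/2$ on the whole cube. So $|\ip v\omega|<\delta r$ has probability at most $C\delta$. The vectors $\omega_0,\omega_1,e_1$ do not depend on $z$, which proves the first claim.

The leading minors of order at most $d-2$ are minors of $G$. The one of order $d-1$ has modulus
\[
|\ip{u_d}{e_d}|=\norm{\pi e_d}\,|\ip{u_{d-1}}{\omega_0}| .
\]
Here $\norm{\pi e_d}$ is the volume spanned by $G$ and $e_d$, so it is at least $\delta$. The vector $\pm u_{d-1}$ is within $2\eta$ of the direction of $\pi v$ or of $\pi v'$. So the second factor is at least $\delta r-r'-2\eta\ge\delta r/2$.

Let $U_{J,J'}$ denote the minor with rows $J$ and columns $J'$, put $[i]:=\{1,\dots,i\}$, and put $s_J:=\prod_{k\in J}s_k$. Apply the Cauchy--Binet formula to $T^\top T=U^\top S^2U$. For $j\ge i$ it gives
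\begin{equation}\label{eq:CB}
\Bigl(\frac{T_{11}\cdots T_{ii}}{s_1\cdots s_i}\Bigr)^2N_{ij}=\sum_{|J|=i}\Bigl(\frac{s_J}{s_{[i]}}\Bigr)^2U_{J,[i]}\,U_{J,[i-1]\cup\{j\}} .
\end{equation}
The right side has modulus at most $1$, and for $j=i$ it is at least $\kappa^2$. Hence $|N_{ij}|\le\kappa^{-2}$ and $\kappa\le T_{ii}/s_i\le1/\kappa$. It follows that $a_i-a_{i+1}\ge\gamma\ell-1-4\log(1/\kappa)\ge\gamma\ell/2$. The last bound in \eqref{eq:regular} follows from $\log(s_1/s_d)\le R$.
\end{proof}

\begin{lemma}\label{lem:ideal}
$\epc_z\TV(\mu_v,\bar\mu_v)+\epc_z\TV(\mu_{v'},\bar\mu_{v'})\le C\delta^{1/d}$.
\end{lemma}
\begin{proof}
We treat $v$; the proof for $v'$ is the same. Let $(U,y)\in\Omega_v$ with $(G,v)$ good. Put $Y:=Ue^yU^\top$ and
\[
Y':=S^{-1}\exp(\bar A)S^{-1}=UN^{-1}e^yN^{-\top}U^\top .
\]
We must show that the law of $Y'$ is close to $P_v$.

Put $\vartheta:=e^{-\gamma\ell/4}$. By \eqref{eq:regular} and the choice of $c_0$,
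\[
\norm{e^{-y/2}N^{-1}e^{y/2}-I}\le C\kappa^{-2d}e^{-\gamma\ell/2}\le\vartheta .
\]
Hence $Y'^{-1}=Y^{-1/2}(I+H)Y^{-1/2}$ with $\norm H\le C\vartheta$. Write $Y'=U'e^{y'}U'^\top$ with $y'$ decreasing. The min-max principle gives $\norm{y'-y}\le C\vartheta$, and we have $\norm{Y^{-1/2}u_i'}\le Ce^{-y_i/2}$. Computing $u_j^\top Y'^{-1}u_i'$ in two ways gives
\[
|e^{-y_i'}-e^{-y_j}|\,|\ip{u_j}{u_i'}|\le C\vartheta e^{-(y_i+y_j)/2}.
\]
So $|\ip{u_j}{u_i'}|\le C\vartheta e^{-|y_i-y_j|/2}$ for $i\ne j$. With suitable signs, $\norm{U'-U}\le C\vartheta$ and $\norm{u_d'-u_d}\le C\vartheta\eta$. Therefore $|\varphi_v(U')-\varphi_v(U)|\le C\vartheta\eta/\delta$. Thus $(U',y')\in\Omega_v$, except on a set of $\nu_v$-measure $C\vartheta/\delta\le C\delta$.

It remains to compare densities. Differentiating $SU=WT$ shows that $W^\top dW$ and $T(U^\top dU)T^{-1}$ have the same strictly lower triangular part. Hence $dW=\prod_{i<j}(T_{jj}/T_{ii})\,dU$. Apply \eqref{eq:vol} to $SY'S=We^aW^\top$. The volume element at $Y'$ is the constant in \eqref{eq:vol} times
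\[
\prod_{i<j}\frac{T_{jj}}{T_{ii}}\sinh\frac{a_i-a_j}2\,dU\,dy=(1+O(\vartheta))\prod_{i<j}\sinh\frac{y_i'-y_j'}2\,dU\,dy ,
\]
where we used \eqref{eq:regular}. Since $a$ is strictly decreasing, $(U,y)\mapsto Y'$ is injective up to the signs of the columns of $U$. So the image of $\nu_v$, restricted to the good nonexceptional set, is at most $(1+C\vartheta)P_v$. Conclude by \eqref{eq:dom} and Lemma \ref{lem:good}.
\end{proof}

\subsection{Lower bound for every matrix size}

The next proposition is the central step. The ratio $r/r'$ that it requires is only polynomial in $L$ and $1/\delta$, however small $r$ is and wherever the query lies.

\begin{proposition}\label{prp:mask}
Under \eqref{eq:setting}, $\epc_z\TV(\mu_v*\mu_0,\ \mu_{v'}*\mu_0)\le C\delta^{1/d}$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:ideal}, we may replace $\mu_v,\mu_{v'}$ by $\bar\mu_v,\bar\mu_{v'}$. We couple these laws with the same $G$. By Lemma \ref{lem:good}, we may assume that $(G,v)$ is good.

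\emph{Step 1: reduction to a $2\times2$ block.} Write $u_d=\sin\theta\,\omega_1+\cos\theta\,\omega_2$. Let $\tau$ be the angle from $\pi v$ to $\pi v'$, so that $|\tau|\le Cr'/\delta$. Rotating $u_{d-1}$ and $u_d$ by this angle changes $\theta$ to $\theta'=\theta\pm\tau$ and turns $\nu_v$ into $\nu_{v'}$. Goodness gives $|\cos\theta|\ge|\ip v{\omega_1}|-2\eta\ge\delta r/2$. Hence
\begin{equation}\label{eq:h}
|\tau|\le h|\cos\theta|,\qquad h:=C\delta^2/L .
\end{equation}

The vectors $m_i:=S^{-1}\omega_i/\lambda_i$ form an orthonormal basis of the span of $w_{d-1}$ and $w_d$. The rotation affects $\bar A$ only on this plane. There, in the basis $m_1,m_2$, the matrix $\bar A$ equals
\begin{equation}\label{eq:block}
a_{d-1}I_2-\frac{\beta}{n(\theta)}
\begin{pmatrix}\lambda_1^2\sin^2\theta&\lambda_1\lambda_2\sin\theta\cos\theta\\ \lambda_1\lambda_2\sin\theta\cos\theta&\lambda_2^2\cos^2\theta\end{pmatrix},
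\end{equation}
where $\beta:=a_{d-1}-a_d\le CL$ and $n(\theta):=\lambda_1^2\sin^2\theta+\lambda_2^2\cos^2\theta=T_{dd}^{-2}$.

We have $|(\log n)'|\le2/|\cos\theta|$. By \eqref{eq:h}, the rotation multiplies $n$ and $\cos\theta$ by $1+O(h)$. The product $T_{d-1,d-1}T_{dd}$ depends only on $G$. So for fixed $y$, the numbers $a_{d-1}$ and $a_d$ change by $O(h)$.

\emph{Step 2: the coupling.} We distinguish two cases.

If $|\sin\theta|\le|\cos\theta|$, keep $y$. Between $\theta$ and $\theta'$ we have $n\ge\lambda_2^2/4$, so $\lambda_2^2\sin\theta\cos\theta/n(\theta)$ and its derivative are bounded. The off-diagonal entry of \eqref{eq:block} therefore changes by $O(Lh\lambda_1/\lambda_2)$.

If $|\sin\theta|>|\cos\theta|$, the rotation multiplies $\sin\theta\cos\theta/n(\theta)$ by $1+O(h)$. Change $y_d$, and hence $\beta$, so that the off-diagonal entry stays \emph{exactly} the same. Given $U$ and the other coordinates of $y$, this is an affine change of $y_d$ with slope $1+O(h)$ and displacement $O(Lh)$. So it changes the uniform law of $y$ by $O(Lh)$ in total variation.

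In both cases the diagonal entries change by $O(Lh)$. Indeed, $\lambda_2^2\cos^2\theta/n(\theta)\le1$ is multiplied by $1+O(h)$, and $\lambda_1^2\sin^2\theta/n(\theta)$ is one minus this quantity. Thus we obtain a matrix $\bar A+E$ whose law is within $O(Lh)$ of that of $\bar\mu_{v'}$ given $G$, where
\begin{equation}\label{eq:E}
E=\sum_{i,j=1}^2E_{ij}m_im_j^\top,\qquad|E_{ii}|\le CLh,\qquad|E_{12}|\le CLh\frac{\lambda_1}{\lambda_2}.
\end{equation}

\emph{Step 3: the near sample hides $E$.} We have $Sm_im_j^\top S^{-1}=\omega_i(S^{-2}\omega_j)^\top/(\lambda_i\lambda_j)$. Since $m_1,m_2$ span the orthogonal complement of the columns of $SG$,
\[
\sum_{i=1}^2\frac{\omega_i(S^{-2}\omega_i)^\top}{\lambda_i^2}=S(m_1m_1^\top+m_2m_2^\top)S^{-1}=I-S^2G(G^\top S^2G)^{-1}G^\top .
\]
By Cramer's rule and the Cauchy--Binet formula, the weighted least squares solution $(G^\top S^2G)^{-1}G^\top S^2\xi$ is a convex combination of the vectors $G_J^{-1}\xi_J$. Here $J$ runs over the sets of $d-2$ rows (see \cite{bental}). Each $G_J^{-1}$ has operator norm at most $1/\delta$. So the displayed matrix has operator norm at most $2/\delta$, and $\norm{S^{-2}\omega_j}\le2\lambda_j^2/\delta$. Thus
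\[
\norm{Sm_im_j^\top S^{-1}}\le\frac{2\lambda_j}{\delta\lambda_i}.
\]
Together with \eqref{eq:E}, this gives $\norm{SES^{-1}}\le CLh/\delta\le C\delta$. By Lemma \ref{lem:near}, after adding an independent near sample, $\bar A$ and $\bar A+E$ have laws within $C\delta$ of each other.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is $c>0$ such that, for all $b\ge1$, $D\ge1$ and $\eps\le c$,
\[
K^\star(b)\ge c\,\min\Bigl\{\Bigl(\frac c\eps\Bigr)^{2b},\ \frac{\bar K(b)}{\Lambda^2}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Put $p_0:=2^{12}d^3\eps^2$. We first prove that, for every $p\in[p_0,1/2]$,
\begin{equation}\label{eq:pbound}
K^\star(b)\ge c\,\min\Bigl\{p^{-b},\ \frac{\sqrt p\,D}\Lambda\max\Bigl\{1,\frac1{bp}\Bigr\}\Bigr\}.
\end{equation}
Recall that $p\ell=\sqrt p\,D/(4\sqrt d)$. If $p\ell\le C\Lambda$, then \eqref{eq:pbound} follows from Lemma \ref{lem:flat} and $K^\star(b)\ge1$. So assume that $p\ell/\Lambda$ is large.

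For small constants $c_1,c_2$, put
\[
\delta:=\Bigl(\frac{c_1}{bL}\Bigr)^d,\qquad r_j:=\lceil\sqrt d\,L/\delta^4\rceil^{-j},\qquad J:=\Bigl\lfloor\frac{c_2p\ell}\Lambda\Bigr\rfloor .
\]
Since $L\le2R/\eps$, we have $\log(L/(\delta r_j))\le C(j+1)\Lambda$. So, if $c_2$ is small enough given $c_1$, \eqref{eq:setting} holds with $r=r_{j-1}$ and $z'=z^{(j)}$ for every $j\le J$. Moreover, $r_J\ge e^{-p\ell/(32d)}$.

Draw $z$ uniformly, and consider an algorithm whose number of steps $K$ is below the right side of \eqref{eq:pbound}. The numbers $n_k$ of far samples in the batches are independent of $z$ and of the algorithm's randomness. Some $n_k$ equals $b$ with probability at most $Kp^b\le1/10$. More than $J$ of the $n_k$ are nonzero with probability at most $1/10$, because either $K\le J$ or $Kbp\le J/10$.

Condition on values $(n_k)$ for which neither event occurs, and call step $k$ active if $n_k>0$. The answer in step $k$ is determined by a sample from $\mu_v^{*n_k}*\mu_0^{*(b-n_k)}$, and $b-n_k\ge1$. Replace the far factors one at a time and use Proposition \ref{prp:mask}. This shows that Lemma \ref{lem:levels} applies with $\beta=Cb\delta^{1/d}$.

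By Lemma \ref{lem:centroid} and $J\le L$, the conditional probability of success is at most
\[
CLb\delta^{1/d}+d\,e^{-p\ell/(32d)}\le1/10 .
\]
The overall success probability is thus at most $3/10$, which proves \eqref{eq:pbound}.

Now consider the largest of the three terms in \eqref{eq:Kbar}. If it is $1/(b\eps^2)$, use Lemma \ref{lem:flat}. If it is $D/(b\eps)$, use \eqref{eq:pbound} with $p=p_0$.

If it is $D$, then $b\eps\ge1$. Take $p:=\max\{p_0,D^{-1/b}/2\}$, so that $p^{-b}\ge\min\{p_0^{-b},D\}$. If $b\ge\log D$, then $p\ge1/(2e)$. Otherwise $\sqrt p\ge\eps\ge1/b\ge1/\Lambda$. In both cases the second entry of the minimum in \eqref{eq:pbound} is at least $cD/\Lambda^2$.
\end{proof}

\subsection{Lower bound for matrices of size at least three}

When $d\ge3$, far samples also mask each other, although less efficiently.

\begin{proposition}\label{prp:self}
Let $d\ge3$. There is a constant $C_1\ge4$ such that, under \eqref{eq:setting} with $r'=\varrho^{C_1}$, we have $\epc_z\TV(\mu_v^{*b},\mu_{v'}^{*b})\le Cb\delta^{1/d}$ for all $b\ge2$.
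\end{proposition}
\begin{proof}
By Lemma \ref{lem:ideal}, we may work with $\bar\mu_v$ and $\bar\mu_{v'}$. Rescaling $S$ only translates these laws by a fixed multiple of $I$, so assume $s_1=1$.

Replace the $b$ factors one at a time. Each time there is at least one other factor. Because $d\ge3$, the first column $q$ of its matrix $U$ is uniform on the sphere. By \eqref{eq:Abar}, this factor has the form $tE+A_1$. Here
\[
E:=\frac{Sqq^\top S}{\norm{Sq}^2},
\]
and $t$ is uniform on $[0,1]$ and independent of $(q,A_1)$. It therefore suffices to bound the following quantity by $C\delta^{1/d}$: the total variation distance between the laws of $\bar A+tE$ under $\nu_v$ and under $\nu_{v'}$, given $q$ and $z$, averaged over $q$ and $z$.

Call a quantity \emph{tame} if it is at most $C\varrho^{-C}$, with $C$ independent of $c_0$ and $C_1$. Let $(U,y)\in\Omega_v$, with $(G,v)$ good and $|\ip q{e_1}|\ge\delta$.

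\emph{Step 1: a vector field.} Near $(U,y)$, the map $\bar A$ is a local diffeomorphism. Let $\xi$ be the vector field in the coordinates $(U,y)$ along which $\bar A$ moves with constant velocity $E$. Put
\[
H:=\Delta^{-1}W^\top EW\Delta=NU^\top(S^{-1}ES)UN^{-1}.
\]
Define $H'$ by $H'_{ij}:=H_{ij}/(a_j-a_i)$ for $i\ne j$ and $H'_{ii}:=0$. First-order perturbation theory gives $\dot a_i=H_{ii}$ and $W^\top\dot W=\Delta H'\Delta^{-1}$. Differentiating $SU=WT$ gives $U^\top\dot U=N^{-1}H'N+T^{-1}\dot T$. Hence the skew matrix $U^\top\dot U$ has the same strictly lower triangular part as $N^{-1}H'N$, and
\[
\dot y_i=H_{ii}+2(N^{-1}H'N)_{ii}.
\]

We have $\norm{S^{-1}ES}\le\delta^{-2}$. By \eqref{eq:CB}, $N_{ij}$ and $T_{ii}^2/s_i^2$ are quotients of polynomials in $U$ of bounded degree with bounded coefficients, and the denominators are at least $\kappa^2$. The gaps of $a$ are at least $1$. So $\xi$ has tame $C^2$ norm on a ball of radius $c\varrho^C$ around $(U,y)$. The same holds for $\varphi_v$ and $\varphi_{v'}$.

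\emph{Step 2: transversality.} We have
\[
u_d=\frac{Sw_d}{\norm{Sw_d}},\qquad\dot w_d=-\sum_{j<d}\frac{w_j^\top Ew_d}{a_j-a_d}\,w_j .
\]
Since $|\ip{u_d}v|\le\eta$, it follows that
\[
\xi\varphi_v=-\frac{\ip q{u_d}\ip qg}{\norm{\pi v}\norm{Sq}^2}+O(\eta\varrho^{-C}),\qquad g:=\sum_{j<d}\frac{\ip{Sw_j}v}{a_j-a_d}\,Sw_j .
\]
All terms of $\ip gv$ are nonnegative. Keeping only $j=1$ and using \eqref{eq:regular} gives $\norm g\ge\ip{u_1}{S^2v}^2/(CL)$.

The vectors $u_1$ and $q$ are uniform, and $q$ is independent of $(U,y)$. So, outside an event of probability $C\delta$,
\[
|\ip{u_1}{S^2v}|\ge\delta\norm{S^2v}\ge\delta^2r,\qquad|\ip q{u_d}|\ge\delta,\qquad|\ip qg|\ge\delta\norm g .
\]
Then $|\xi\varphi_v|\ge c\varrho^6$, since $\eta\le\varrho^{1/(2c_0)}$ and $c_0$ is small. Let $\Omega'\subset\Omega_v$ be the set of points satisfying all the conditions imposed so far. On average over $q$ and $z$, we have $\nu_v(\Omega')\ge1-C\delta^{1/d}$.

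\emph{Step 3: transport.} Let $\Gamma_s$ be the flow of $\xi$, and write $\omega=(U,y)$. Near $\{0\}\times\Omega'$, consider the function
\[
(s,\omega)\mapsto\varphi_{v'}(\Gamma_s\omega)-\varphi_v(\omega).
\]
It has tame $C^2$ norm. At $s=0$ its $C^1$ norm in $\omega$ is at most $Cr'\varrho^{-C}$. For large $C_1$, its derivative in $s$ has modulus at least $c\varrho^6$. By the implicit function theorem, it has a unique small zero $s(\omega)$ on a ball of radius $c\varrho^C$ around each point of $\Omega'$, and $|s|+\norm{ds}\le Cr'\varrho^{-C}$.

So $\Gamma(\omega):=\Gamma_{s(\omega)}\omega$ is within $Cr'\varrho^{-C}$ of the identity in $C^1$ on these balls. Choose $C_1$ so that this is at most $\delta$ and much smaller than their radius. Two points of $\Omega'$ with the same image then lie in one such ball, so $\Gamma$ is injective on $\Omega'$. Its Jacobian is $1+O(\delta)$. By construction it maps $\Omega'$ into $\Omega_{v'}$, except for points whose $y$ is within $\delta$ of the boundary of its cube.

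Extend $\Gamma$ arbitrarily outside $\Omega'$. By \eqref{eq:dom}, the image of $\nu_v$ under $\Gamma$ is on average within $C\delta^{1/d}$ of $\nu_{v'}$. Finally, $\bar A(\Gamma\omega)=\bar A(\omega)+s(\omega)E$ on $\Omega'$. After adding $tE$, this shift changes the law by at most $|s(\omega)|\le\delta$.
\end{proof}

\begin{theorem}\label{thm:three}
For every $d\ge3$ there is $c>0$ such that $K^\star(b)\ge c\log(D/\Lambda)$ for all $b\ge2$, $D\ge1$ and $\eps\le c$.
\end{theorem}
\begin{proof}
Since $K^\star(b)\ge1$, we may assume that $D/\Lambda$ is large. Take $p=1$ and $\delta:=(c_1/(bL))^d$, and let every step be active. Define
\[
r_0:=1,\qquad\varrho_j:=\frac{\delta r_j}L,\qquad r_{j+1}:=\frac{r_j}{\lceil\sqrt d\,r_j\varrho_j^{-C_1}\rceil}.
\]
By induction, $\log(1/\varrho_j)\le C^{j+1}\Lambda$. If $K\le c\log(D/\Lambda)$, this is at most $C\sqrt{D\Lambda}$ for all $j\le K$. As $\ell=D/(4\sqrt d)$, condition \eqref{eq:setting} holds at every level and $r_K\ge e^{-\ell/(32d)}$. By Proposition \ref{prp:self} and Lemmas \ref{lem:levels} and \ref{lem:centroid}, the success probability is at most $CKb\delta^{1/d}+d\,e^{-\ell/(32d)}<2/3$.
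\end{proof}

\section{Critical Batch Size}\label{sec:critical}

\begin{corollary}\label{cor:critical}
Let $M=\spd^d_{++}$ with $d\ge2$, let $R=48D$, and let $\eps$ be sufficiently small in terms of $d$.
\begin{enumerate}[label=(\roman*)]
\item If $d=2$, then for all $b$ and $D$,
\[
c\min\{(c/\eps)^{2b},\bar K(b)/\Lambda^2\}\le K^\star(b)\le C\log(2/\eps)\min\{(C/\eps)^{2b},\bar K(b)\}.
\]
\item $K^\star(b)$ stays bounded as $D\to\infty$ if and only if $b=1$ or $d=2$.
\item For all sufficiently large $D$, every $b\ge2$ has SFO complexity $bK^\star(b)\ge c\eps^{-4}$. Hence $b=1$ is the unique minimizer of $bK^\star(b)$. Moreover, $K^\star$ is neither nonincreasing nor convex in $b$.
\item If $\eps D\le1$, then $K^\star(b)$ is of order $D+1/(b\eps^2)$ for all $b$, up to logarithmic factors.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) combine Lemma \ref{lem:flat} with the four theorems.

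For (iii), the claim is trivial if $b>\eps^{-4}$. If $2\le b\le\eps^{-4}$ and $D$ is large, Theorem \ref{thm:lower} gives $K^\star(b)\ge c\eps^{-4}$, whereas $K^\star(1)\le\lceil3/\eps^2\rceil$. In particular, $K^\star(2)>K^\star(1)$. By Theorem \ref{thm:rsgd}, $K^\star$ is bounded in $b$, and a bounded convex sequence cannot increase.

For (iv), note that $\bar K(b)\le D+2/(b\eps^2)\le3/\eps^2$, and apply Theorems \ref{thm:rsgd} and \ref{thm:lower}.
\end{proof}

So there are two regimes, up to logarithmic factors. If the target accuracy $\eps D$ is below the curvature scale, batching gives a linear speedup until $b\approx1/(D\eps^2)$, as the Euclidean picture suggests. If $\eps D$ is far above that scale, batching increases the number of steps. For $d=2$ the number of steps then grows exponentially until $\eps^{-2b}$ reaches $\bar K(b)$, and it follows $\bar K(b)$ afterwards.

The lower bounds also apply to the performance measure of \cite{sakai},
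\[
V_k(x):=\epc\ip{\grad f(x_k)}{-\Exp_{x_k}^{-1}(x)} .
\]
By Lemma \ref{lem:basic}, $V_k(x_\star)\ge\epc[\dist(x_k,x_\star)^2]$. So if the average of the $V_k(x_\star)$ is at most $\eps^2D^2/3$, a uniformly chosen iterate meets our criterion.

The loss comes from averaging and not from drawing many samples. If the $b$ gradients are kept separate, the inductive mean needs only $\lceil3/(b\eps^2)\rceil$ batches.

\section{Conclusion}\label{sec:conclusion}

For the centroid problem on an SPD manifold, the variance of a mini-batch gradient does not determine how useful it is. Averaging can raise the optimal number of steps exponentially in the batch size. For matrices of size at least three, a batch of two already rules out any rate independent of the spread of the data.

Our bounds match, up to logarithmic factors and a rescaling of $\eps$, for all batch sizes when $d=2$. For every $d$ they match whenever $(c/\eps)^{2b}\ge\bar K(b)$, and RSGD is then optimal. For $d\ge3$ and smaller batches a gap remains, and we have not determined the order of growth in $D$. The lower bounds do not cover unbounded queries, algorithms that also observe mini-batch loss values, or variance-reduced methods that evaluate one batch at several points.

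\end{document}
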